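# A Short Proof of Linear Convergence for Gradient Restarting with Unit Momentum on Strongly Convex Composite Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The report [1] bounds the convergence rate of a proximal gradient method with momentum coefficient 1 and gradient restarting. The objective is $f=g+h$, where $g$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $h$ is proper, closed and convex. The step size is $0<s\le 1/L$. I give a short, self-contained proof of this bound, with the same constants and without the monotonicity hypothesis of [1]. The proof linearizes $h$ at the new iterate, which produces a sequence that interlaces the function values. The same sequence shows that every step contracts the optimality gap by $(1-\mu s)^2$, and that a run started away from the minimizer has at most $1/(\mu s)$ steps.

## 1 Introduction

The purpose of this note is to simplify the proof of the main theorem of [1], its Theorem 4. Under the assumptions in the abstract, that theorem says that as long as no restart has occurred,

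$$f(x_{k+1})-f^*\le(1-\mu s-k\mu^2s^2)\,(f(x_k)-f^*). \tag{1}$$

A proximal gradient step is an ordinary gradient step on a smooth function lying below $f$. The value of that function at the extrapolated point falls between $f(x_{k+1})$ and $f(x_k)$. Once we keep track of this value, (1) follows from a single chain of inequalities.

Three sections follow. The Backgrounds section describes earlier work and what I borrow from it. The continuous case section treats the companion results of [1] on the undamped flow. For strongly convex quadratics, it replaces an argument based on Minkowski's theorem by one integral. The discrete case section, which can be read by itself, proves (1) and then strengthens it. **The whole proof of the main theorem is Lemma 1 and Theorem 3.**

Throughout, $x^*$ is the minimizer of $f$, and a constant is subtracted from $f$ so that $f^*=f(x^*)=0$.

## 2 Backgrounds

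### 2.1 Restarting in continuous time

Su, Boyd and Candès [2] modeled Nesterov's algorithm by a damped second-order equation and analyzed restarts of it. The undamped equation with velocity resets was studied by Teel, Poveda and Le [3] and by Scagliotti and Colli Franzone [4]. For quadratics on $\mathbb R^d$, the restarting time is bounded in [3] by $2\pi d/\sqrt\mu$ (see [4, Remark 3.8]). In [1] it is bounded by a non-explicit function of the spectrum.

### 2.2 Adaptive restarting and its convergence rate

Gradient restarting is due to O'Donoghue and Candès [5]. Linear convergence of such schemes was proved by Kizilkale, Chandrasekaran and Gu [6], and for the accelerated proximal gradient method by Bao, Chen, Li and Shen [7].

The only proof of (1) that I know is the one in [1], which extends an earlier argument for smooth functions. It quotes the fundamental inequality of the proximal gradient and derives from it a lower bound on the gradient mapping. It then obtains an implicit inequality involving all past function values, solves it, and estimates the sum under a monotonicity hypothesis. I keep one idea from that proof: the restart test makes the squared speed grow by at least the squared length of each gradient step.

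### 2.3 One step of the proximal gradient method

The subgradient used in Lemma 1 is standard. It appears in the usual proof of the fundamental inequality [8, Lemma 2.3], where an upper and a lower estimate are added together. The simplification here comes from keeping these estimates apart and working with the number between them.

For the proximal gradient method without momentum, the exact worst-case factor is $(1-\mu s)^2$ when $s\le1/L$. This is due to Taylor, Hendrickx and Glineur [9], and a closely related descent lemma is given by Zhang and Zhang [10]. Theorem 5(a) carries this factor over to the restarted method. None of the proofs below relies on a cited result.

## 3 Continuous Case Analysis

### 3.1 The undamped equation

In this section $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Consider

$$\ddot X=-\nabla f(X),\qquad X(0)\ne x^*,\qquad \dot X(0)=0 .$$

Put $F(t)=\frac{d}{dt}f(X(t))=\langle\nabla f(X),\dot X\rangle$. The velocity is reset at the restarting time

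$$T=\inf\{t>0:F(t)>0\}.$$

Since $F(t)=-t\|\nabla f(X(0))\|^2+o(t)$, the function $F$ is negative for small $t>0$, and $T>0$.

### 3.2 Restarting time in the quadratic case

The following is Theorem 2 of [1] with an explicit bound that does not depend on the dimension. Forcing a sign change with a nonnegative weight is a classical device in Fourier analysis; compare Logan [11].

**Theorem 1.** *Let $f(x)=\frac12\langle x,\Lambda x\rangle$, where $\Lambda$ is symmetric and $\Lambda\succeq\mu I\succ 0$. Then $T<\pi/\sqrt\mu$.*

*Proof.* Let $\omega_i^2$ be the eigenvalues of $\Lambda$, with $\omega_i\ge\sqrt\mu$. In an orthonormal eigenbasis $X_i(t)=X_i(0)\cos\omega_it$, so

$$F(t)=-\tfrac12\sum_i\omega_i^3X_i(0)^2\sin2\omega_it .$$

For $r>1$ we have

$$\int_0^{2\pi}(1-\cos\tau)\sin r\tau\,d\tau=-\frac{1-\cos2\pi r}{r(r^2-1)}\le0,$$

and for $r=1$ the integral is zero. Taking $\tau=2\sqrt\mu\,t$ and $r=\omega_i/\sqrt\mu$ gives

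$$\int_0^{\pi/\sqrt\mu}\bigl(1-\cos(2\sqrt\mu\,t)\bigr)F(t)\,dt\ge0 .$$

As $F$ is negative near $0$, it must be positive somewhere in $(0,\pi/\sqrt\mu)$. ∎

### 3.3 Decrease in the general case

The next statement contains Theorems 1 and 3 of [1]. Its constant and its argument are known (see [3] and [4, Lemma 3.6 and Theorem 3.7]), and I include it for completeness.

**Theorem 2.** *If $T<\infty$, then $f(X(T))\le\frac{L}{L+\mu}f(X(0))$.*

*Proof.* For $t<T$ we have $F(t)\le0=F(T)$. Hence

$$0\le F(T)-F(t)=\langle\nabla f(X(T))-\nabla f(X(t)),\dot X(t)\rangle+\langle\nabla f(X(T)),\dot X(T)-\dot X(t)\rangle .$$

Divide by $T-t$ and let $t\uparrow T$ to obtain $\|\nabla f(X(T))\|^2\le L\|\dot X(T)\|^2$. By strong convexity, the left side is at least $2\mu f(X(T))$. By conservation of $f(X)+\frac12\|\dot X\|^2$, the right side equals $2L\,(f(X(0))-f(X(T)))$. ∎

**Corollary 1.** *For a quadratic as in Theorem 1, the restarted trajectory satisfies*

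$$f(X(t))\le\Bigl(\frac L{L+\mu}\Bigr)^{\lfloor t\sqrt\mu/\pi\rfloor}f(X(0)).$$

*Proof.* The formula for $F$ gives $T\ge\pi/(2\sqrt L)$, so restarts do not accumulate. Unless the trajectory has stopped at $x^*$, Theorem 1 gives at least $\lfloor t\sqrt\mu/\pi\rfloor$ restarts by time $t$. Apply Theorem 2 to each of them, and use that $f(X)$ never increases. ∎

The integer part is absent from Corollary 1 of [1], but it cannot be dropped, because $F(0)=0$.

## 4 Discrete Case Analysis

Let $f=g+h$ on $\mathbb R^d$, where $g$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $h$ is proper, closed and convex. Fix $0<s\le1/L$ and write

$$q=\mu s\in(0,1],\qquad G_s(y)=\frac{y-\operatorname{prox}_{sh}(y-s\nabla g(y))}{s}.$$

> **Algorithm 1** (Algorithm 2 of [1]). Start from $x_{-1}=y_0=x_0\in\operatorname{dom}h$. Step $k=0,1,2,\dots$ is as follows.
>
> - If $\langle G_s(y_k),x_k-x_{k-1}\rangle>0$, *restart*: set $x_{k+1}=x_k-sG_s(x_k)$ and $y_{k+1}=x_{k+1}$.
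> - Otherwise set $x_{k+1}=y_k-sG_s(y_k)$ and $y_{k+1}=x_{k+1}+(x_{k+1}-x_k)$.

We first look at one step, with $h$ replaced by a supporting affine function at the new point.

**Lemma 1.** *Given $y\in\mathbb R^d$, put $G=G_s(y)$, $x^+=y-sG$, and*

$$\varphi(z)=g(z)+h(x^+)+\langle G-\nabla g(y),z-x^+\rangle,\qquad a=\varphi(y).$$

*Then*

$$2\mu a\le\|G\|^2, \tag{2}$$

$$f(x^+)\le a-\tfrac s2\|G\|^2\le(1-q)a, \tag{3}$$

$$a\le f(x)-\tfrac\mu2\|y-x\|^2\quad\text{whenever }\langle G,y-x\rangle\le0. \tag{4}$$

*Proof.* The optimality condition of the proximal map is $G-\nabla g(y)\in\partial h(x^+)$. So $\varphi\le f$, with equality at $x^+$. Since $\varphi-g$ is affine and $\nabla\varphi(y)=G$, strong convexity and smoothness of $g$ give

$$\tfrac\mu2\|z-y\|^2\le\varphi(z)-a-\langle G,z-y\rangle\le\tfrac1{2s}\|z-y\|^2\quad\text{for all }z. \tag{5}$$

The left inequality implies $\varphi\ge a-\|G\|^2/(2\mu)$ everywhere, and $\varphi(x^*)\le0$. This proves (2). The right inequality at $z=x^+$, followed by (2), gives (3). The left inequality at $z=x$ gives (4). ∎

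**Theorem 3** (Theorem 4 of [1]). *Suppose that steps $0,\dots,n-1$ do not restart. Then*

$$f(x_{k+1})\le(1-q-kq^2)f(x_k)\quad(0\le k<n),\qquad f(x_n)\le\prod_{k=0}^{n-1}(1-q-kq^2)\,f(x_0).$$

*Proof.* Let $G_k$ and $a_k$ be the quantities of Lemma 1 at $y=y_k$. Put $v_k=y_k-x_k$ and $w_k=\frac\mu2\|v_k\|^2$. Then $v_0=0$, and for $k<n$ the algorithm gives $\langle G_k,v_k\rangle\le0$ and $v_{k+1}=v_k-sG_k$. Squaring and using (2),

$$w_{k+1}\ge w_k+\tfrac{\mu s^2}2\|G_k\|^2\ge w_k+q^2a_k. \tag{6}$$

By (3) and (4), the values interlace:

$$f(x_0)\ge a_0\ge f(x_1)\ge a_1\ge\dots\ge f(x_n)\ge0 .$$

For $j<k$ we therefore have $(1-q)a_j\ge f(x_{j+1})\ge f(x_k)$, so (6) gives $(1-q)w_k\ge kq^2f(x_k)$. Now (3) and (4) yield

$$f(x_{k+1})\le(1-q)a_k\le(1-q)\bigl(f(x_k)-w_k\bigr)\le(1-q-kq^2)f(x_k).$$

If all the factors are nonnegative, multiplying gives the product bound. A negative factor at index $k$ forces $f(x_k)=0$, hence $w_k=0$ by (4), hence $v_1=\dots=v_k=0$ by (6). Then $x_0=x_k=x^*$, and both sides of the product bound vanish. ∎

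**Remark.** Eliminating $a$ from (2) and (3) gives Lemma 5 of [1]. Eliminating it from (3) and (4) gives the descent inequality that [1] draws from its Lemma 4. Keeping $a$ removes the implicit inequality, the division by $1-q$, and the recursion over all past function values. Monotonicity, which [1] assumes, is part of the interlacing.

The last paragraph of the proof also bounds the time until the first restart.

**Corollary 2** (Corollary 2 of [1]). *If $x_0\ne x^*$ and steps $0,\dots,N$ do not restart, then $N\le(1-q)/q^2$.*

A restart is covered by the same lemma.

**Theorem 4** (Theorem 5 of [1]). *If step $k$ restarts, then $f(x_{k+1})\le(1-q)f(x_k)$.*

*Proof.* Use (3) and (4) with $x=y=x_k$. ∎

**Corollary 3** (Corollary 3 of [1]). *Suppose that the first $N$ steps contain $M$ restarts, and that the $t$-th restart ends a run of $r_t$ steps without restart. Then*

$$f(x_N)\le(1-q)^M\prod_{t=1}^M\prod_{i=0}^{r_t-1}(1-q-iq^2)\,f(x_0).$$

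*Proof.* The proof of Theorem 3 uses the initialization only through $y_0=x_0$, so it applies again after each restart. A run that starts at $x^*$ never restarts, since $G_s(x^*)=0$. Thus the $M$ completed runs start away from $x^*$, and their factors are nonnegative. Multiply the bounds of Theorems 3 and 4. The steps after the last restart do not increase $f$. ∎

This completes the proofs of the discrete results of [1]. The following improvement is not needed for them, but it uses the same quantities.

**Theorem 5.** *Under the assumptions of this section:*

*(a) Every step satisfies $f(x_{k+1})\le(1-q)^2f(x_k)$. Hence $f(x_N)\le(1-q)^{2N}f(x_0)$ for all $N\ge1$.*

*(b) If a run starts at a point other than $x^*$ and contains $n$ steps without restart, then $n\le1/q$.*

*Proof.* (a) We show that, in Lemma 1,

$$f(x^+)\le(1-q)^2a. \tag{7}$$

For $q=1$ this is (3). For $q<1$, define $z$ by $x^+=(1-q)z+qx^*$, so that $z-x^+=q(z-x^*)$. Completing the square in the right inequality of (5) and using (3),

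$$\varphi(z)\le a-\tfrac s2\|G\|^2+\tfrac1{2s}\|z-x^+\|^2\le(1-q)a+\tfrac{\mu q}2\|z-x^*\|^2 .$$

Strong convexity of $\varphi$ and $\varphi(x^*)\le0$ then give

$$f(x^+)=\varphi(x^+)\le(1-q)\varphi(z)-\tfrac\mu2q(1-q)\|z-x^*\|^2\le(1-q)^2a .$$

Every step of the algorithm has the form $x_{k+1}=y-sG_s(y)$ with $\langle G_s(y),y-x_k\rangle\le0$. So $a\le f(x_k)$ by (4), and (a) follows.

(b) Number the run from $0$ and use the notation of Theorem 3. Since $x_0\ne x^*$ we have $G_0\ne0$, so $w_k>0$ for $1\le k\le n$ by (6). We prove by induction on $k\le n$ that

$$kq\le1\qquad\text{and}\qquad kq^2f(x_k)\le(1-q)(1-kq)\,w_k. \tag{8}$$

This is trivial for $k=0$. Assume it for some $k<n$, and put $\beta=1-(k+1)q$. By (4) and (8),

$$0\le kq^2a_k\le kq^2\bigl(f(x_k)-w_k\bigr)\le\beta w_k .$$

Thus $\beta\ge0$ if $k\ge1$, and $\beta=1-q\ge0$ if $k=0$. By (6),

$$\beta w_{k+1}\ge(k+\beta)q^2a_k=(k+1)(1-q)q^2a_k .$$

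Multiplying by $1-q$ and applying (7) gives (8) for $k+1$. ∎

**Remark.** The inequality $(1-q)^2\le1-q-kq^2$ is equivalent to $(k+1)q\le1$. By (b), this holds at every step of a run that starts away from $x^*$. So Theorem 5 implies Theorem 3. It also shows that, on such runs, the factors in (1) are never smaller than the worst-case factor $(1-q)^2$ of the plain proximal gradient method [9]. The factor in (a) is attained at the first step for $f(x)=\frac\mu2\|x\|^2$.

## 5 Conclusion

The main theorem of [1] follows from the two quadratic bounds (5) on a smooth minorant and from the growth of the speed (6). The constants are unchanged, and no monotonicity hypothesis is needed. The same argument extends to give the factor $(1-\mu s)^2$ at every step, and it lowers the bound on the length of a run from order $(\mu s)^{-2}$ to $(\mu s)^{-1}$.

I have not proved an accelerated rate for the algorithm. Nor have I settled the question raised in [1] of whether the undamped flow always restarts in finite time for non-quadratic functions.
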